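# Data tracking and the size of Doob's null set

Claude

*Autonomous unpublished manuscript*

## Summary

We study the set of densities at which a posterior distribution fails to be strongly consistent. Its size is controlled by the series $\sum_k\Pi(B_k)\{-\log\Pi(B_k)\}^a$, formed from the prior masses of partitions into sets of small Hellinger diameter. If these series converge, the set has codimension at least $2a$ relative to the prior. For a regular $d$-dimensional family with a positive continuous prior density, and $0\le a\le d/2$, it has zero Hausdorff measure in dimension $d-2a$; in particular it is empty when $a=d/2$. Conversely, every set of zero Hausdorff measure in that dimension consists of points of inconsistency for some real-analytic identifiable family, with a standard normal prior for which the series converge. Finally, for priors that mix a $d$-dimensional polynomial exponential family with the densities $1+\sin(2\pi kx)$, convergence with $a=d/2$ is necessary and sufficient for strong consistency at the uniform density. When it fails, the Bayes density estimate is not strongly consistent either.

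*Some key words:* Bayesian consistency; Data tracking; Doob's theorem; Hausdorff measure; Hellinger distance; Parametric family.

## 1. Introduction

By a theorem of Doob (1949), a posterior distribution is consistent except on a set of prior probability zero; Lijoi et al. (2004) give a version for densities. The theorem provides no further information about that set. Later work has mostly sought conditions for consistency at a given density $f_0$. Schwartz (1965) obtained weak consistency when $f_0$ is in the Kullback–Leibler support of the prior. Barron et al. (1999) showed that strong consistency need not follow, and they and Ghosal et al. (1999) added entropy conditions under which it does.

Walker et al. (2005) attribute the gap between the two notions to data tracking, in which oscillating densities gain likelihood by placing their peaks at the observations. Their illustration is the sequence $1+\sin(2\pi kx)$. Extending Walker (2004), they rule out the phenomenon by a condition of the form

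$$\sum_k\Pi(B_k)^\alpha<\infty\quad\text{for some }\alpha\in(0,1),\tag{1}$$

where the $B_k$ have small Hellinger diameter, and they argue that (1) is not necessary. They also suggest that finite-dimensional families are safe, and prove this when weak convergence within the family forces convergence of the parameter.

Bariletto et al. (2025) develop the last point, arguing that a parametric family can be at risk only at a few isolated parameter values. Bariletto & Walker (2025) ask whether the set of inconsistency is small in a sense that does not involve the prior, for instance a topological one. Necessary and sufficient conditions are available for exponentially fast convergence of the posterior: see the account of A. R. Barron's theorem in Choi & Ramamoorthi (2008), and Xing & Ranneby (2008). They do not decide whether a posterior that fails to converge exponentially is consistent.

The present paper determines how large the set of inconsistency can be when the power in (1) is weakened to a logarithmic moment of order $a$. For regular $d$-dimensional families with a positive continuous prior density, and $0\le a\le d/2$, the answer is exact. A set of parameters can consist of points of inconsistency if and only if its $(d-2a)$-dimensional Hausdorff measure is zero. Thus Doob's theorem, at $a=0$, and consistency everywhere, at $a=d/2$, are the two ends of one scale. For every $a<d/2$, a real-analytic identifiable family with a normal prior can be inconsistent at a topologically generic parameter. A slightly weaker form of the upper bound holds for arbitrary priors on densities, without any support condition. For the sinusoids of Walker et al. (2005), mixed with a polynomial exponential family, the logarithmic moment of order $d/2$ is necessary as well as sufficient, however the weights are arranged.

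Several ideas are borrowed. Comparing the prior mass outside a sieve with the mass near $f_0$ is standard for convergence in probability (Ghosal et al., 2000). The use of Hellinger balls in place of Kullback–Leibler neighbourhoods goes back to Le Cam (1973). The counting behind the exponent $d-2a$ is related to the arguments by which Rissanen (1986) and Barron & Hengartner (1998) show that sets of superefficiency are Lebesgue null. Other debts are noted where they arise.

## 2. Notation and preliminary facts

Let $\mathbb F$ be the space of densities with respect to a $\sigma$-finite measure on a complete separable metric space. It carries the Hellinger distance $d_H(f,g)=\{\int(f^{1/2}-g^{1/2})^2\}^{1/2}$, which satisfies $d_H^2(f,g)\le\|f-g\|_1\le2d_H(f,g)$. We write $P_f$ for the law of independent observations $X_1,X_2,\ldots$ with density $f$, and $P_0$ when $f=f_0$. A prior $\Pi$ gives the posterior

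$$\Pi_n(B)=\frac{\int_BR_n(f)\,\Pi(df)}{\int_{\mathbb F}R_n(f)\,\Pi(df)},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}.$$

The prior is strongly consistent at $f_0$ if, $P_0$-almost surely, $\Pi_n$ is well defined for all large $n$ and $\Pi_n\{f:d_H(f,f_0)>\varepsilon\}\to0$ for every $\varepsilon>0$. The set of densities at which this fails is denoted by $N(\Pi)$. Doob's theorem says that $N(\Pi)$ is $\Pi$-null.

For $a\ge0$, we say that $\Pi$ satisfies condition $L(a)$ if, for every $\delta>0$, some set of prior probability one has a countable measurable partition $(B_k)$ into sets of Hellinger diameter at most $\delta$ with

$$\sum_k\Pi(B_k)\{-\log\Pi(B_k)\}^a<\infty.\tag{2}$$

Cells of mass zero are omitted. Every prior satisfies $L(0)$, by separability, and a partition satisfying (1) satisfies (2) for every $a$.

To verify (2), it is enough to find numbers $\ell_k\ge0$ with

$$\sum_ke^{-\ell_k}<\infty,\qquad\sum_k\Pi(B_k)\ell_k^a<\infty.\tag{3}$$

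Indeed, the $k$th term of (2) is at most $\Pi(B_k)(2\ell_k)^a$ if $\Pi(B_k)\ge e^{-2\ell_k}$. Otherwise it is at most a constant times $\Pi(B_k)^{1/2}\le e^{-\ell_k}$.

A family $\{f_\theta:\theta\in\Theta\}$ of positive densities, with $\Theta\subset\mathbb R^d$ open, is called regular if it satisfies the following classical conditions. The function $\log f_\theta(x)$ is twice continuously differentiable in $\theta$. Under each $f_{\theta_0}$, its gradient at $\theta_0$ has mean zero, its Hessian at $\theta_0$ has a negative definite mean, and its Hessian is bounded near $\theta_0$ by an integrable function of $x$. We abbreviate $P_{f_\theta}$ to $P_\theta$.

Finally, $\mathcal H^s$ denotes $s$-dimensional Hausdorff measure on $\mathbb R^d$. For $s>0$, $\mathcal H^s(E)=0$ means that $E$ can be covered by balls whose radii $r_i$ have $\sum r_i^s$ arbitrarily small. The measure $\mathcal H^d$ is a multiple of Lebesgue measure, and $\mathcal H^0$ is counting measure.

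## 3. The set of inconsistency

### 3·1. *Consistency with an arbitrary prior*

A subset of an infinite-dimensional space is more usefully described by its codimension than by its dimension. For $E\subset\mathbb F$, let $E^r=\{f:d_H(f,E)<r\}$. A surface of codimension $\beta$ should have $\Pi(E^r)$ of order $r^\beta$. We therefore define

$$\mathcal C_\beta(E)=\inf\Big\{\sum_ir_i^{-\beta}\,\Pi(E_i^{r_i}):E\subset\bigcup_iE_i,\ 0<r_i\le1\Big\},$$

the infimum being over countable covers. This set function is countably subadditive. We say that $E$ has codimension at least $\gamma$ relative to $\Pi$ if $\mathcal C_\beta(E)=0$ for all $0\le\beta<\gamma$.

**Theorem 1.** *If a prior $\Pi$ on $\mathbb F$ satisfies $L(a)$ for some $a>0$, then $N(\Pi)$ has codimension at least $2a$ relative to $\Pi$.*

All proofs are collected in the Appendix.

Suppose, for instance, that $\Pi\{f:d_H(f,f_0)<r\}\ge cr^\beta$ for all $r\le1$ and some $c>0$. Then $\mathcal C_\beta(\{f_0\})\ge c$, so $L(a)$ with $a>\beta/2$ gives strong consistency at $f_0$. No Kullback–Leibler condition is involved.

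*Example* 1: *Semiparametric models.* Let $f=f_{\theta,\eta}$, where $\theta\in\mathbb R^d$ has a positive continuous prior density and is independent of an arbitrary nuisance parameter $\eta$. Assume that $d_H(f_{\theta,\eta},f_{\theta',\eta})\le C|\theta-\theta'|$. Fix $\theta$, and let $\mu$ be the law of $f_{\theta,\eta}$ when $\eta$ is drawn from its prior. Then $\Pi(E^r)\ge cr^d\mu(E)$ for closed $E$ and $r\le1$, so sets that are null for $\mathcal C_d$ are null for $\mu$. If $L(a)$ holds for some $a>d/2$, there is therefore consistency at every $\theta$, for almost every $\eta$. Doob's theorem gives this only for almost every $\theta$.

### 3·2. *Consistency with a finite-dimensional family*

Under regularity, the borderline codimension $2a$ is also reached. The prior need not be confined to the regular family.

**Theorem 2.** *Let $\{f_\theta:\theta\in\Theta\}$ be a regular $d$-dimensional family. Suppose that $\Pi(B)\ge\int_{\{\theta:f_\theta\in B\}}q(\theta)\,d\theta$ for all measurable $B$, where $q$ is positive and continuous. If $\Pi$ satisfies $L(a)$ with $0\le a\le d/2$, then*

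$$\mathcal H^{d-2a}\{\theta:f_\theta\in N(\Pi)\}=0.$$

*In particular, under $L(d/2)$ the prior is strongly consistent at every $f_\theta$.*

*Example* 2: *Locally Lipschitz families.* Consider a regular family on $\Theta=\mathbb R^d$ with a positive continuous prior density $q$. Suppose that $d_H(f_\theta,f_{\theta'})\le M(r)|\theta-\theta'|$ for $|\theta|,|\theta'|\le r$, where $M\ge1$ is nondecreasing. The shell $i-1\le|\theta|<i$ splits into $O[\{iM(i)\}^d]$ cells of Hellinger diameter at most $\delta$. By (3), $L(a)$ holds if

$$\int\big[\log\{(2+|\theta|)M(1+|\theta|)\}\big]^aq(\theta)\,d\theta<\infty.$$

When $M$ grows polynomially, a logarithmic moment of order $d/2$ thus gives consistency everywhere, whatever weak limits the family may have.

The next result shows that the conclusion of Theorem 2 is the strongest possible.

**Theorem 3.** *Let $0\le a<d/2$, and let $E\subset\mathbb R^d$ satisfy $\mathcal H^{d-2a}(E)=0$. There is a regular family $\{f_\theta:\theta\in\mathbb R^d\}$ of densities on $[0,1]^d$ with the following properties.*

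(i) *The function $f_\theta(x)$ is real-analytic in $(\theta,x)$, the Fisher information is everywhere nonsingular, and $\theta\mapsto f_\theta$ is a homeomorphism onto its image in $(\mathbb F,d_H)$.*

(ii) *The prior induced by the standard normal distribution for $\theta$ satisfies $L(a)$.*

(iii) *With this prior, for every $\theta_0\in E$ there is an $\varepsilon>0$ such that, $P_{\theta_0}$-almost surely,*

$$\limsup_{n\to\infty}\Pi_n\{f:d_H(f,f_{\theta_0})>\varepsilon\}=1.$$

Every member of this family is in the Kullback–Leibler support of the prior, so the posterior is weakly consistent at every parameter value.

One may take for $E$ the union of a dense $G_\delta$ set of dimension zero and a sequence of compact sets whose dimensions increase strictly to $d-2a$. By Theorems 2 and 3, the set of inconsistency then has dimension exactly $d-2a$, and its complement is meagre. Hence neither analyticity nor identifiability confines inconsistency to isolated points. The topological version of the question of Bariletto & Walker (2025) has a negative answer even for one parameter, while Theorem 2 gives a positive answer in terms of dimension.

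### 3·3. *A necessary and sufficient condition for sinusoids*

The family in Theorem 3 is built for the purpose. We now show that $L(d/2)$ is the exact boundary in an elementary model. On $[0,1]$, let

$$f_\theta(x)\propto\exp(\theta_1x+\cdots+\theta_dx^d),\qquad g_k(x)=1+\sin(2\pi kx)\quad(k\ge1),$$

so that $f_0$ is the uniform density. Consider the prior

$$\Pi=\int_{\mathbb R^d}\delta_{f_\theta}\,q(\theta)\,d\theta+\sum_{k\ge1}p_k\delta_{g_k}.\tag{4}$$

Here $q$ is bounded, positive and continuous, with $\int|\theta|q(\theta)\,d\theta<\infty$. The $p_k\ge0$ are arbitrary, subject to the total mass being one. Put $T(y)=\sum_{k:\,p_k\le e^{-y}}p_k$.

**Theorem 4.** *The prior (4) is strongly consistent at the uniform density $f_0$ if and only if*

$$\sum_kp_k(-\log p_k)^{d/2}<\infty.\tag{5}$$

*If (5) fails then, $P_0$-almost surely,*

$$\limsup_{n\to\infty}\,\max_{k\ge1}\Pi_n(\{g_k\})=1,\qquad\limsup_{n\to\infty}\Big\|\int f\,\Pi_n(df)-f_0\Big\|_1\ge\frac2\pi.\tag{6}$$

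*Consistency in probability at $f_0$ holds if and only if $n^{d/2}T(n)\to0$.*

In the counterexample of Barron et al. (1999), the misplaced posterior mass is shared among many oscillating densities. In (6) the posterior is, infinitely often, almost certain of one wrong density, and the Bayes estimate follows it. Grünwald & Langford (2007) also obtain inconsistency from many unrelated hypotheses with slowly decreasing weights, but in a misspecified classification model. Here the model contains $f_0$, and $f_0$ is in the Kullback–Leibler support.

*Example* 3: *Priors on the frequency.* When $d=2$, the $f_\theta$ include the truncated normal densities, and (5) says that the weights have finite Shannon entropy. For general $d$, the weights $p_k\propto k^{-1}(\log k)^{-1-b}$, for $k\ge2$ and $b>0$, give strong consistency exactly when $b>d/2$. The universal prior for the integers of Rissanen (1983) violates (5) for every $d\ge1$. If

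$$p_k\propto\frac1{k(\log k)^{1+d/2}\log\log k}\quad(k\ge3),$$

then the posterior is consistent in probability, and yet (6) holds.

## 4. Connecting the results

The exponent $d-2a$ has a simple interpretation. With $n$ observations, cells of prior mass above $e^{-cn}$ are few enough to be tested simultaneously. Only the other cells can track the data, and under $L(a)$ their total mass is $o(n^{-a})$. The neighbourhood of the true parameter contributes about $n^{-d/2}$ to $\int R_n\,d\Pi$. Oscillating densities of somewhat larger total mass can outweigh it by imitating $f_\theta$ on average, but one such imitation serves only a ball of radius $r=n^{-1/2}$. There is enough mass for at most about $n^{d/2-a}=r^{-(d-2a)}$ balls.

This comparison takes place on a polynomial scale. For the weights $k^{-1}(\log k)^{-1-b}$ with $b>d/2$, the proof of Theorem 4 shows that the posterior mass of the sinusoids is of order $n^{d/2-b}$ in probability. Such a prior is strongly consistent, although it violates every condition that implies exponential convergence.

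The results have three limitations. Theorem 3 produces a set of inconsistency that contains $E$, and need not equal it. Condition $L(d/2)$ is not necessary in every model, since the families covered by Example 3 of Walker et al. (2005) need no tail condition. For arbitrary priors, Theorem 1 does not address the endpoint $\beta=2a$.

## Appendix

### *Proofs*

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma A1.** *Suppose that $L(a)$ holds with $a>0$, and fix $\varepsilon\in(0,1)$. There are estimators $\hat f_j$, based on the first $2^j$ observations, and events $F_j$, determined by the first $2^{j+1}$ observations, with two properties. First, outside $F_j$, the posterior is well defined and*

$$\Pi_n\{f:d_H(f,\hat f_j)>\varepsilon\}\le\varepsilon\qquad(2^j\le n\le2^{j+1}).$$

*Secondly, if $G_j(f,r)=F_j\cup\{d_H(\hat f_j,f)>r\}$ and $u_j(f)=P_f\{G_j(f,\varepsilon)\}$, then*

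$$\sum_j2^{ja}\int u_j\,d\Pi<\infty.\tag{A1}$$

*Proof.* We use the minimum distance estimator of Yatracos (1985). Let $\delta=\varepsilon^2/10$, $\kappa=\delta^2/2$ and $n=2^j$. Take a partition satisfying (2), and put $K(f)=-\log\Pi(B_k)$ for $f\in B_k$, so that $\int K^a\,d\Pi<\infty$.

At most $e^{\kappa n}$ cells have $K\le\kappa n$. Choose a density $h_i$ in each, and let $\mathcal A$ be the class of sets $\{h_i>h_l\}$. Let $\hat f_j$ be an $h_i$ that minimises $\max_{A\in\mathcal A}|\int_Ah_i-\mathbb P_n(A)|$, where $\mathbb P_n$ is the empirical measure. For the finitely many $j$ with no such cell, define $\hat f_j$ arbitrarily.

Suppose that $K(f)\le\kappa n$, so that $\|h_i-f\|_1\le2\delta$ for some $i$. By Hoeffding's inequality, $\max_{\mathcal A}|\int_Af-\mathbb P_n(A)|\le\delta$ except with $P_f$-probability at most $2e^{2\kappa n-2\delta^2n}=2e^{-2\kappa n}$. When this bound holds, the criterion is at most $2\delta$ at $h_i$, and hence at $\hat f_j$. Evaluating both on the set $\{\hat f_j>h_i\}$ gives $\|\hat f_j-h_i\|_1\le8\delta$. Thus $d_H^2(\hat f_j,f)\le10\delta=\varepsilon^2$. It follows that

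$$b_j=\int P_f\{d_H(\hat f_j,f)>\varepsilon\}\,\Pi(df)\le\Pi(K>\kappa2^j)+2\exp(-\kappa2^{j+1}),$$

and therefore $\sum_j2^{ja}b_j<\infty$.

Under the marginal law $\int P_f\,\Pi(df)$, the posterior is almost surely well defined. Under the same law, $\Pi_n\{f:d_H(f,\hat f_j)>\varepsilon\}$, for $n\ge2^j$, is a martingale with mean $b_j$. Let $F_j$ be the event that it is undefined or exceeds $\varepsilon$ for some $n\in[2^j,2^{j+1}]$. The maximal inequality gives $\int u_j\,d\Pi\le b_j/\varepsilon+b_j$. □

The triangle inequality shows that

$$G_j(f',2\varepsilon)\subset G_j(f,\varepsilon)\quad\text{whenever }d_H(f,f')\le\varepsilon.\tag{A2}$$

*Proof of Theorem* 1. Fix $\beta<2a$ and $\varepsilon\in(0,1)$, and define

$$E_j=\big\{f':P_{f'}\{G_j(f',2\varepsilon)\}>2j^{-2}\big\},\qquad r_j=j^{-2}2^{-(j+1)/2}.$$

The probabilities under $f$ and $f'$ of an event determined by $n$ observations differ by at most $n^{1/2}d_H(f,f')$. By (A2), $u_j>j^{-2}$ on $E_j^{r_j}$ as soon as $r_j\le\varepsilon$. For such $j$, Markov's inequality gives

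$$r_j^{-\beta}\,\Pi(E_j^{r_j})\le Cj^{2+2\beta}2^{j\beta/2}\int u_j\,d\Pi.$$

The right-hand side is summable by (A1), so $\mathcal C_\beta(\limsup_jE_j)=0$.

If $f_0\notin\limsup_jE_j$, the Borel–Cantelli lemma shows that, $P_0$-almost surely, only finitely many $G_j(f_0,2\varepsilon)$ occur. Then $\Pi_n\{f:d_H(f,f_0)>3\varepsilon\}\le\varepsilon$ for all large $n$. Thus $N(\Pi)$ lies in the union of the sets $\limsup_jE_j$ over rational $\varepsilon$. □

*Proof of Theorem* 2. The case $a=0$ is Doob's theorem, so let $a>0$ and $s=d-2a$. We use Frostman's lemma (Mattila, 1995, Theorem 8.8): a Borel set with positive $\mathcal H^s$-measure carries a nonzero finite measure $\mu$ that gives mass at most $r^s$ to every ball of radius $r$. For $s=0$, a point mass serves.

Write $l_n(\theta)=\sum_{i\le n}\log f_\theta(X_i)$. Let $U$ be an open ball with centre $z$, radius $2\rho$ and closure in $\Theta$, and let $U'$ be the concentric open ball of radius $\rho$. For an integer $m\ge1$, let $H_n=H_n(U,m)$ be the event that

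- the eigenvalues of $-\nabla^2l_n$ lie in $[n/m,mn]$ throughout $U$, and
- $l_n$ has a stationary point $\hat\theta$ in $U'$.

For every $\theta_0$ there are an $m$ and arbitrarily small such balls, with rational $z$ and $\rho$ and with $\theta_0\in U'$, for which $H_n$ holds eventually, $P_{\theta_0}$-almost surely. The eigenvalue bounds near $\theta_0$ follow from the strong law of large numbers and dominated convergence. Since $\nabla l_n(\theta_0)/n\to0$, they yield a stationary point converging to $\theta_0$.

On $H_n$, Taylor expansion about $\hat\theta$ gives, for any $\mu$ as above,

$$\int_Ue^{l_n}\,d\mu\le e^{l_n(\hat\theta)}\int e^{-n|\theta-\hat\theta|^2/(2m)}\mu(d\theta)\le Cn^{-s/2}e^{l_n(\hat\theta)},$$

$$\int_Ue^{l_n}\,d\theta\ge e^{l_n(\hat\theta)}\int_{|h|<\rho}e^{-mn|h|^2/2}\,dh\ge cn^{-d/2}e^{l_n(\hat\theta)}.$$

Integrating over the sample, we find that every event $G$ determined by the first $n$ observations satisfies

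$$\int_UP_\theta(G\cap H_n)\,\mu(d\theta)\le Cn^a\int_UP_\theta(G)\,d\theta.\tag{A3}$$

Now fix a rational $\varepsilon\in(0,1)$, an integer $m$, and a rational ball $U$ on which $d_H(f_\theta,f_z)\le\varepsilon$. Put $G_j=G_j(f_z,2\varepsilon)$. Let $D$ be the Borel set of $\theta\in U'$ such that

$$P_\theta(H_n\text{ eventually})=1,\qquad P_\theta(G_j\text{ infinitely often})>0.$$

Suppose that $\mathcal H^s(D)>0$, and take a Frostman measure $\mu$ on $D$. Since $q$ is bounded away from zero on $U$, (A1)–(A3) give

$$\sum_j\int P_\theta(G_j\cap H_{2^{j+1}})\,\mu(d\theta)\le C\sum_j2^{ja}\int u_j\,d\Pi<\infty.$$

For $\mu$-almost every $\theta$, only finitely many $G_j$ then occur, almost surely. This contradicts the definition of $D$, so $\mathcal H^s(D)=0$.

If $\theta\in U$ and only finitely many $G_j$ occur, then $\Pi_n\{f:d_H(f,f_\theta)>4\varepsilon\}\le\varepsilon$ for all large $n$. Moreover $\theta\mapsto f_\theta$ is Hellinger continuous, by Scheffé's theorem. Hence every $\theta$ with $f_\theta\in N(\Pi)$ belongs to one of the countably many sets $D$. □

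*Proof of Theorem* 3. We use the approximation theorem of Whitney (1934, Lemma 6): if $h$ and $e>0$ are continuous functions on a Euclidean space, some real-analytic function differs from $h$ by less than $e$ at every point.

*Step* 1: *allocation of prior mass.* Put $s=d-2a>0$. Take covers of $E$ by balls with $\sum r^s\le2^{-i}$, for $i=1,2,\ldots$, pool them, and round the radii up to powers of two. This gives finite sets $Z_k\subset\mathbb R^d$ with $\sum_k|Z_k|2^{-ks}<\infty$, such that every point of $E$ is within $2^{-k}$ of $Z_k$ for infinitely many $k$. Add the origin to each $Z_k$.

Choose $c_k\ge1$ tending to infinity so slowly that $m_k=c_k|Z_k|2^{-kd}$ satisfies

$$\sum_k4^{ka}m_k<\infty.\tag{A4}$$

For $k\ge k_0$, define $t_k$ by $\mathrm{pr}(|\theta|\ge t_k)=\sum_{i\ge k}m_i$ under the standard normal law, with $k_0$ so large that $t_{k_0}\ge1$. The shell $S_k=\{t_k\le|\theta|<t_{k+1}\}$ has prior mass $m_k$, and $t_k\to\infty$. Since $m_k\ge2^{-kd}$ and $|\theta|$ has a bounded density, $t_k=O(k^{1/2})$ and $t_{k+1}-t_k\ge c2^{-kd}$. In the interior of $S_k$ choose disjoint compact sets $S_{k,z}$, for $z\in Z_k$, each of prior mass $c_k2^{-kd}/2$.

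*Step* 2: *the family.* By Whitney's theorem there is a positive analytic function $\Omega$ on $\mathbb R$ with $6d\,4^k\le\log\Omega\le30d\,4^k$ on $[t_k^2,t_{k+1}^2]$. Define

$$\omega(\theta)=1+\int_0^{|\theta|^2}\Omega(y)\,dy,\qquad A(\theta)=\frac{\theta}{(1+|\theta|^2)^{1/2}},\qquad v_\theta(x)=\sum_{l=1}^dA_l(\theta)\cos\{\omega(\theta)x_l\}.$$

The frequency $\omega$ is strictly increasing in $|\theta|$. For large $k$, with $n=4^k$, Step 1 gives

$$e^n\le\omega\le e^{Cn}\ \text{ on }S_k,\qquad\mathrm{pr}(\omega\in J\mid S_{k,z})\le C2^{kd}e^{-6dn}\tag{A5}$$

for every interval $J$ of length one.

Choose $\rho_k\in[0,t_k/4]$ tending to infinity so slowly that $\sup\{|\theta|\omega(\theta):|\theta|\le\rho_k+1\}=O(k)$. Let $\tau_0:\mathbb R^d\to\mathbb R^d$ be continuous and zero outside the shells, with $|\tau_0|\le\rho_k$ on $S_k$ and $\tau_0=z$ on $S_{k,z}$ whenever $|z|\le\rho_k$.

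Let $e\le1/4$ be a positive continuous function with $e\le8^{-k}$ on $S_k$. Approximate $\tau_0(\theta)/|\theta|^2$ within $e(\theta)/(1+|\theta|^2)$ by an analytic map, and multiply by $|\theta|^2$. The resulting analytic map $\tau$ has zero derivative at the origin and satisfies

$$|\tau(\theta)|\le|\theta|/2\ \text{ everywhere},\qquad|\tau-\tau_0|\le8^{-k}\ \text{ on }S_k.$$

With $\tau^i$ denoting the $i$th iterate, put

$$w_\theta=\sum_{i\ge0}v_{\tau^i(\theta)}=v_\theta+w_{\tau(\theta)},\qquad f_\theta=e^{w_\theta}\Big/\int_{[0,1]^d}e^{w_\theta}.\tag{A6}$$

We have $|\nabla_xw_\theta|\le2|\theta|\omega(\theta)$. Hence, for $\theta\in S_k$, the function $w_{\tau(\theta)}$ has Lipschitz constant $O(k)$ in $x$.

*Step* 3: *proof of* (i). On a small complex ball about the origin, $|\tau(\theta)|\le|\theta|/2$ and $|v_\theta(x)|\le C|\theta|$, uniformly for $x$ in bounded complex sets. The series in (A6) converges uniformly there, so $w$ is analytic for $\theta$ near zero. The identity $w_\theta=v_\theta+w_{\tau(\theta)}$ extends analyticity to all $(\theta,x)\in\mathbb R^d\times\mathbb R^d$.

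If $f_\theta=f_{\theta'}$, then $w_\theta-w_{\theta'}$ is constant on the cube, and hence on $\mathbb R^d$. Now $w_0=0$. For $\theta\ne0$, $w_\theta$ is an absolutely convergent trigonometric series whose largest frequency is $\omega(\theta)$, with coefficient vector $A(\theta)\ne0$. Such coefficients are unique and $A$ is injective, so $\theta=\theta'$.

If the information at $\theta$ vanishes in a direction $h$, the derivative of $w_\theta$ in that direction is constant in $x$. This derivative is a series in the functions $\cos(\omega_ix_l)$ and $x_l\sin(\omega_ix_l)$, where $\omega_i=\omega\{\tau^i(\theta)\}$, and its coefficients are summable. For $\theta\ne0$ we have $\omega_i\le\omega_1<\omega_0$ for all $i\ge1$. Taking the distributional Fourier transform in $x_l$ near $\omega_0$ shows that the coefficient of $\cos(\omega_0x_l)$ is zero. These coefficients form the vector $A'(\theta)h$, and $A'(\theta)$ is invertible, so $h=0$. At $\theta=0$ the derivative is $\sum_lh_l\cos x_l$, and again $h=0$. The family is therefore regular.

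To see that the inverse of $\theta\mapsto f_\theta$ is continuous, it suffices to show that $\liminf_{|\theta|\to\infty}d_H(f_\theta,f_{\theta_0})>0$ for each $\theta_0$. For $\theta\in S_k$, write $\log(f_\theta/f_{\theta_0})=v_\theta+b$, where $b$ has Lipschitz constant $O(k)$. For large $k$, at least half of $[0,1]^d$ is tiled by cubes of side $2\pi/\omega(\theta)$, and by (A5) the function $b$ varies by $o(1)$ on each. Since $|A(\theta)|\ge1/2$, there is a $c>0$ such that each of the sets $\{v_\theta\ge c\}$ and $\{v_\theta\le-c\}$ fills a fixed positive fraction of every tile. Within a given tile, $|v_\theta+b|\ge c/2$ on at least one of these two sets. As $f_{\theta_0}$ is bounded away from zero, the claim follows.

*Step* 4: *proof of* (ii). Fix $\delta>0$. For $\theta\in S_k$, the density $f_\theta$ is determined to Hellinger accuracy $\delta/2$ once three objects are known to accuracy $c\delta$: the vector $A(\theta)$, the number $\omega(\theta)$, and the function $w_{\tau(\theta)}$, in supremum norm and up to an additive constant. The last of these ranges over a class with metric entropy $O(k^d)$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). By (A5), $S_k$ therefore splits into at most $\exp(C4^k)$ cells of Hellinger diameter at most $\delta$. Finitely many cells cover $\{|\theta|<t_{k_0}\}$. Assigning $\ell=(C+1)4^k$ to the cells in $S_k$, we obtain (3) from (A4).

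*Step* 5: *proof of* (iii). Fix $\theta_0\in E$, and take $R_n$ relative to $f_{\theta_0}$. Let $k\to\infty$ along values for which some $z\in Z_k$ has $|z-\theta_0|\le2^{-k}$, and put $n=4^k$. Eventually $|z|\le\rho_k$. We show that the mixture over $S_{k,z}$ imitates $n$ observations from $f_z$, an instance of the soft covering phenomenon of Wyner (1975).

Let $\xi_\theta$ be $e^{v_\theta}$ divided by its average over a period. Then $\xi_\theta\le e^d$, and

$$\xi_\theta(x)=\sum_{j\in\mathbb Z^d}\gamma_j\{A(\theta)\}\,e^{\mathrm i\omega(\theta)j\cdot x},\qquad\gamma_0=1,\qquad\sum_j\sup_{|A|\le1}|\gamma_j(A)|<\infty.$$

Integration by parts gives $|\int f_z(x)e^{\mathrm iy\cdot x}\,dx|\le C/(1+|y|)$, uniformly for $z$ near $\theta_0$.

Let $\theta$ and $\theta'$ be independent draws from the prior conditioned on $S_{k,z}$, with expectation denoted by $\mathrm E$. Let $\eta$ be the probability bound in (A5). If $(j,j')\ne(0,0)$, the event $|\omega(\theta)j+\omega(\theta')j'|\le\eta^{-1/2}$ confines one frequency, given the other, to an interval of length at most $2\eta^{-1/2}$. Its probability is thus at most $3\eta^{1/2}$. Summing over the Fourier coefficients,

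$$\mathrm E\Big|\int f_z\xi_\theta-1\Big|+\mathrm E\Big|\int f_z\xi_\theta\xi_{\theta'}-1\Big|\le C\eta^{1/2}.$$

Put $\Lambda_n=\mathrm E\prod_{i\le n}\xi_\theta(X_i)$. Since $|y^n-1|\le ne^{2dn}|y-1|$ for $0\le y\le e^{2d}$,

$$\int(\Lambda_n-1)^2\,dP_z=\mathrm E\Big(\int f_z\xi_\theta\xi_{\theta'}\Big)^n-2\,\mathrm E\Big(\int f_z\xi_\theta\Big)^n+1\le Cne^{2dn}\eta^{1/2}\to0.$$

Because $\|f_{\theta_0}/f_z-1\|_\infty=O(n^{-1/2})$, the quantity $(\int f_{\theta_0}^2/f_z)^n$ is bounded. Under $P_{\theta_0}$, the Cauchy–Schwarz inequality then gives $\Lambda_n\to1$ in probability, and Markov's inequality gives $1/R_n(f_z)=O_p(1)$.

On $S_{k,z}$ we have $\|w_{\tau(\theta)}-w_z\|_\infty=O(8^{-k})$, since $w$ is smooth near $\theta_0$. We also have $\int f_z\xi_\theta=1+O(e^{-n})$, by (A5). Thus (A6) gives $f_\theta=f_z\xi_\theta\{1+o(1/n)\}$ uniformly. Writing $q$ for the normal density, we obtain

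$$\int_{S_{k,z}}R_n(f_\theta)q(\theta)\,d\theta=\tfrac12c_kn^{-d/2}R_n(f_z)\Lambda_n\{1+o(1)\}.$$

Take $U$ and $m$ for $\theta_0$ as in the proof of Theorem 2. On $H_n$, expansion about $\theta_0$ gives

$$\int_UR_n(f_\theta)q(\theta)\,d\theta\le Cn^{-d/2}\exp\{m|\nabla l_n(\theta_0)|^2/(2n)\}=O_p(n^{-d/2}).$$

Since $c_k\to\infty$, the posterior mass of $U$ tends to zero in probability along the chosen sequence, and hence almost surely along a subsequence. By (i), $U$ contains $\{\theta:d_H(f_\theta,f_{\theta_0})\le\varepsilon\}$ for some $\varepsilon>0$. □

*Proof of Theorem* 4. The exponential family is regular, and is globally Lipschitz for $d_H$. If (5) holds, the argument of Example 2 gives $L(d/2)$, and Theorem 2 gives strong consistency. It remains to prove (6) when (5) fails, and the assertion about consistency in probability.

*Step* 1: *preliminary bounds.* Put $g_0=1$, and write $P_k$ for $P_{g_k}$. For $l\ge1$, $k\ge0$ and $k\ne l$,

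$$\int g_kg_l=1,\qquad\int g_kg_l^{1/2}=1-\tfrac12\int g_k(g_l^{1/2}-1)^2\le e^{-1/24}.\tag{A7}$$

The inequality uses $(g_l^{1/2}-1)^2\ge(g_l-1)^2/6$ and $\int g_k(g_l-1)^2=1/2$.

Let $y(x)$ be the vector with entries $x^i-1/(i+1)$, for $i=1,\ldots,d$, and let $Y_n=\sum_{i\le n}y(X_i)$. The exponential family contributes

$$V_n=\int\exp\{\theta\cdot Y_n-n\psi(\theta)\}\,q(\theta)\,d\theta,\qquad\psi(\theta)=\log\int_0^1e^{\theta\cdot y(x)}\,dx,$$

to $\int R_n\,d\Pi$. Here $c\min(|\theta|^2,|\theta|)\le\psi(\theta)\le C|\theta|^2$. Integration over the symmetric ball $|\theta|\le n^{-1/2}$ shows that $V_n\ge cn^{-d/2}$. For each $B$, the lower bound on $\psi$ shows that, for large $n$,

$$|Y_n|\le Bn^{1/2}\quad\text{implies}\quad V_n\le C_Bn^{-d/2}.\tag{A8}$$

*Step* 2: *a divergent series.* Suppose that (5) fails. Define

$$\mathcal K_j=\{k:2^j\le-\log p_k<2^{j+1}\},\qquad W_j=\sum_{k\in\mathcal K_j}p_k,\qquad D_j=2^{-jd/2}+T(2^{j-6}).$$

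Each $\mathcal K_j$ is finite, $D_j$ is nonincreasing, and $\sum_j2^{jd/2}W_j=\infty$. We claim that

$$\sum_jW_j/D_j=\infty.\tag{A9}$$

Otherwise $T(2^j)=\sum_{i\ge j}W_i\le2^{-3d-1}D_j$ for large $j$. The numbers $x_j=2^{jd/2}T(2^j)$ would then satisfy $x_j\le1+x_{j-6}/2$, and so be bounded. This would give $D_j\le C2^{-jd/2}$ and hence $\sum_j2^{jd/2}W_j<\infty$, a contradiction.

Let $\mathcal K_j'=\{k\in\mathcal K_j:k>2^j\}$. The discarded indices have total mass at most $2^j\exp(-2^j)$, so (A9) remains true when $\mathcal K_j'$ replaces $\mathcal K_j$ in $W_j$.

*Step* 3: *the probability that one sinusoid dominates.* Fix $M>1$. For $k\in\mathcal K_j'$, define

$$t_k=MD_j/p_k,\qquad\sigma_k=\inf\{n:R_n(g_k)\ge t_k\}.$$

We consider only large $j$, for which $2^{j-1}\le\log t_k\le2^{j+2}$. Since $g_k\le2$, we have $\sigma_k\ge2^{j-1}$, and $R_{\sigma_k}(g_k)\le2t_k$ when $\sigma_k$ is finite. By Markov's inequality and (A7),

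$$P_k(\sigma_k>2^{j+6})\le t_k^{1/2}\Big(\int g_k^{1/2}\Big)^{2^{j+6}}\le\exp(2^{j+1}-2^{j+6}/24)\to0.$$

Write $\int R_n\,d\Pi-p_kR_n(g_k)=V_n+V_n'+V_n''$. Here $V_n'$ collects the terms $p_lR_n(g_l)$ with $l\ne k$ and $-\log p_l\ge2^{j-6}$, and $V_n''$ collects those with $-\log p_l<2^{j-6}$. We bound the three terms under $P_k$.

First, $|\int yg_k|\le C/k\le C2^{-j}$. Kolmogorov's inequality and (A8) show that, with probability at least $7/8$, $V_n\le C2^{-jd/2}$ for all $n\in[2^{j-1},2^{j+6}]$.

Secondly, the identity $\int g_kg_l=1$ makes $V_n'$ a nonnegative martingale under $P_k$, with initial value at most $D_j$. With probability at least $7/8$, it never exceeds $8D_j$.

Thirdly, $V_n''$ has at most $\exp(2^{j-6})$ terms. Applying Markov's inequality to its square root and using (A7), we obtain

$$P_k\big(V_n''>2^{-jd/2}\text{ for some }n\ge2^{j-1}\big)\le2^{jd/4}\sum_{n\ge2^{j-1}}\exp(2^{j-6}-n/24)\to0.$$

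There is therefore a constant $C_1$, not depending on $M$, such that for all large $j$ the event

$$Q_k=\{\sigma_k<\infty,\ V_{\sigma_k}+V'_{\sigma_k}+V''_{\sigma_k}\le C_1D_j\}$$

has $P_k(Q_k)\ge1/2$. On $Q_k$ we have $\Pi_{\sigma_k}(\{g_k\})\ge M/(M+C_1)$. A change of measure at the stopping time gives

$$P_0(Q_k)=\int_{Q_k}R_{\sigma_k}(g_k)^{-1}\,dP_k\ge\frac1{4t_k}.$$

By Step 2, $\sum_kP_0(Q_k)=\infty$.

*Step* 4: *infinitely many occurrences.* For $k\ne l$, (A7) shows that $R_{n\wedge\sigma_k}(g_k)\,R_{n\wedge\sigma_l}(g_l)$ is a $P_0$-martingale with mean one. By Fatou's lemma,

$$P_0(Q_k\cap Q_l)\le P_0(\sigma_k<\infty,\ \sigma_l<\infty)\le\frac1{t_kt_l}\le16P_0(Q_k)P_0(Q_l).$$

By the theorem of Kochen & Stone (1964), events with a divergent sum of probabilities and this pairwise bound occur infinitely often with probability at least $1/16$.

Each $\mathcal K_j'$ is finite, and $\sigma_k\ge2^{j-1}$ for $k\in\mathcal K_j'$. Hence

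$$\limsup_n\,\max_k\Pi_n(\{g_k\})\ge M/(M+C_1)$$

with positive probability. This event is invariant under finite permutations of the data, so it has probability one by the Hewitt–Savage law. Letting $M\to\infty$ proves the first part of (6). The second follows from $\|g_k-f_0\|_1=2/\pi$ and $\|\int f\,\Pi_n(df)-g_k\|_1\le2\{1-\Pi_n(\{g_k\})\}$.

*Step* 5: *consistency in probability.* Under $P_0$, Step 1 gives $V_n\ge cn^{-d/2}$ and $V_n=O_p(n^{-d/2})$. The part of $V_n$ coming from $|\theta|>\varepsilon$ is exponentially small, because $Y_n/n\to0$. All the $g_k$ are at the same positive distance from $f_0$. Consistency in probability is therefore equivalent to

$$\sum_kp_kR_n(g_k)=o_p(n^{-d/2}).\tag{A10}$$

By (A7), the sum over $p_k>e^{-n/48}$ has expected square root at most $e^{-n/48}$. The rest of the sum has expectation $T(n/48)$. Thus $n^{d/2}T(n)\to0$ implies (A10).

Conversely, the $R_n(g_k)$ are uncorrelated, with second moment $(3/2)^n$. The sum over $p_k\le e^{-n}$ therefore has mean $T(n)$ and variance at most $\{3/(2e)\}^n$. Hence (A10) implies $n^{d/2}T(n)\to0$. □
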